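# Coherence of spherical harmonics and Wigner D-functions on coarse regular grids, and the Hardy–Littlewood function

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the cosine of the elevation is sampled at $m$ equispaced points, the columns of equal orders impose a lower bound on the mutual coherence of a sensing matrix of bandwidth $B$. For $m$ of order $B^2$ or larger, Bangun, Behboodi and Mathar located this bound at a pair of Legendre polynomials, both for the sphere and for the rotation group. We ask whether the two bounds still agree on coarser grids, and we show that they do not. On the sphere the bound has order $\min\{1,B/m\}$ for all $m$ and $B$. For $B\ll m\ll B^2$ it is asymptotic to $4B/m$ and occurs at order zero, and for $B\ll m\ll B^{3/2}/\log B$ random azimuths attain it exactly. On the rotation group the bound is larger by a factor that tends to infinity precisely when $B\ll m\ll B^2$. For $m\ge B^{3/2}$ this factor is controlled from both sides by the maximal order of the Hardy–Littlewood function $\sum_{r\ge1}r^{-1}\sin(x/r)$.

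## 1 Introduction

Sparse recovery on the sphere $\mathbb S^2$ and on the rotation group $\mathrm{SO}(3)$ uses matrices of sampled spherical harmonics and Wigner D-functions. In antenna measurements a mechanical probe takes the samples. This favours regular patterns, which are usually compared by their mutual coherence.

The pattern proposed in [1] takes $\cos\theta$ equispaced. The normalized inner product of two columns with the same orders then does not depend on the remaining angles, so it bounds the coherence from below. Theorem 1 of [2] states that, for $m\ge (B+2)^2/10+1$, the largest such inner product before normalization belongs to the Legendre polynomials $P_{B-3}$ and $P_{B-1}$. The experiments there suggest that the same pair wins after normalization, even for smaller $m$. In this picture the second order of the Wigner D-functions plays no role.

The sphere has only $B^2$ coefficients, so the case of real compression is $m=o(B^2)$. We therefore ask: *on such grids, can columns that exist only on the rotation group be more coherent than every equal-order pair on the sphere?* They can, by an unbounded factor, and the reason is arithmetic.

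### 1.1 Related Works

The equal-order bound and its expansion in Wigner 3j symbols come from [1, 2]. We keep that expansion. The analysis of Legendre sums in [2] uses an alternating series whose terms decrease only on quadratically fine grids, and we replace it by Poisson summation. We do not use Theorem 1 of [2] or examine its numerical threshold. That the bound can be attained on the sphere was observed numerically in [1, 2].

Hardy and Littlewood [3] introduced the function
$$Q(x)=\sum_{r\ge1}\frac1r\sin\frac xr .$$
The best estimates known to us are
$$Q(x)=\Omega_\pm\big(\sqrt{\log\log x}\big),\qquad Q(x)=O\big((\log x)^{2/3}\big).\tag{1}$$
They are due to Delange, after [3] and Flett [4]; see [5, eq. (4)]. The unboundedness of $Q$ was used in [6] to refute a conjecture of Clark and Ismail. Segal [7] considered the formal identity $Q(x)=\frac\pi2+\pi\sum_{j\ge1} J_0(2\sqrt{2\pi jx})$. Since Legendre polynomials resemble $J_0$ near the poles, our Lemma 1 can be read as a finite version of it. We are not aware of earlier work connecting $Q$ with coherence.

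### 1.2 Summary of Contributions

- We find the order of the spherical bound for all $m$ and $B$, and its asymptotic value for $B\ll m\ll B^2$ (Theorem 1).
- We bound the corresponding quantity on $\mathrm{SO}(3)$ in terms of $Q$ (Theorem 2), and we characterize when the two bounds separate (Corollary 1).
- We prove that the spherical bound is the exact optimal coherence of the grid for $B\ll m\ll B^{3/2}/\log B$ (Theorem 3).
- We show that the equispaced Legendre sums, which are non-negative in the range of [2], reach size $\log\log m$ with both signs (Theorem 4).

### 1.3 Notation

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve absolute constants, and $a\ll b$ means $a/b\to0$. Throughout, $B\ge3$, $m\ge2$, and
$$M=m-1,\qquad X=\frac{B^2}{M},\qquad Z=\min\Big\{\frac MB,\ X\Big\},\qquad Q^*(y)=\max_{0\le x\le y}|Q(x)| .$$
Thus $Z\to\infty$ means $B\ll m\ll B^2$. Note that $Z^2\le B$ and $|Q'|\le\pi^2/6$.

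## 2 Definitions and Problem Formulation

### 2.1 Wigner D-functions

For $|k|,|n|\le l$, the Wigner D-function is a constant multiple of $e^{-ik\phi}d_l^{k,n}(\cos\theta)e^{-in\chi}$. The functions $d_l^{k,n}$ are real and satisfy
$$\int_{-1}^1d_l^{k,n}d_{l'}^{k,n}\,dx=\frac{2\delta_{ll'}}{2l+1}.$$
We have $d_l^{0,0}=P_l$. The spherical harmonics are $Y_l^k=\pm\sqrt{(2l+1)/4\pi}\;d_l^{k,0}(\cos\theta)e^{ik\phi}$.

### 2.2 Problem Formulation

The elevations are given by $x_p=\cos\theta_p=-1+2(p-1)/M$ for $1\le p\le m$. A sensing matrix $\mathbf A$ has one row for each sample and one column for each basis function of degree less than $B$. Its coherence $\mu(\mathbf A)$ is the largest modulus of a normalized inner product of two distinct columns. Put
$$G_{l_1,l_2}^{k,n}=\sum_{p=1}^m d_{l_1}^{k,n}(x_p)d_{l_2}^{k,n}(x_p),\qquad \rho_{l_1,l_2}^{k,n}=\frac{|G_{l_1,l_2}^{k,n}|}{\big(G_{l_1,l_1}^{k,n}G_{l_2,l_2}^{k,n}\big)^{1/2}},$$
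with $\rho=0$ if one of the columns vanishes. The two equal-order bounds are
$$\mu_{\mathbb S}=\max_{l_1<l_2<B,\ |k|\le l_1}\rho_{l_1,l_2}^{k,0},\qquad \mu_{\mathrm{SO}}=\max_{l_1<l_2<B,\ |k|,|n|\le l_1}\rho_{l_1,l_2}^{k,n}.$$
Each is a lower bound for $\mu(\mathbf A)$ on its space, whatever the angles $\phi_p,\chi_p$. Each is also the exact coherence of the product grid in which every elevation carries $2B-1$ equispaced values of each remaining angle, because distinct orders are then orthogonal.

### 2.3 Product of Wigner D-functions

Fix $l_1\le l_2$ and put $L_\pm=l_2\pm l_1$. For $L_-\le L\le L_+$ and $|k|\le l_1$, let
$$u_L(k)=(-1)^k\langle l_1,k;l_2,-k\,|\,L,0\rangle .$$
Up to sign, this Clebsch–Gordan coefficient is $\sqrt{2L+1}$ times a 3j symbol. The matrix $(u_L(k))$ is orthogonal, and [8]
$$d_{l_1}^{k,n}d_{l_2}^{k,n}=\sum_Lu_L(k)u_L(n)P_L,\qquad u_L(-k)=(-1)^{L_+-L}u_L(k).$$
Since $u(k)\perp u(-k)$ for $k\ne0$, we obtain, as in [2, Lemma 4],
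$$\sum_{L\text{ even}}u_L(k)^2=\tfrac12\qquad(k\neq0).\tag{2}$$

Define $T_L=\sum_pP_L(x_p)-M\delta_{L0}$. Then $T_0=1$, $T_L=0$ for odd $L$, and
$$G_{l_1,l_2}^{k,n}=\frac{M\delta_{l_1l_2}}{2l_1+1}+\Gamma_{l_1,l_2}^{k,n},\qquad \Gamma_{l_1,l_2}^{k,n}=\sum_Lu_L(k)u_L(n)T_L .\tag{3}$$
The Cauchy–Schwarz inequality gives $|\Gamma|\le\max_{L\le L_+}|T_L|$. With $w_L=u_L(0)^2$, orthogonality of the matrix gives
$$\Gamma_{l_1,l_2}^{0,0}=\sum_Lw_LT_L,\qquad \sum_k\big(\Gamma_{l_1,l_2}^{k,0}-2\delta_{k0}\big)^2=\sum_Lw_L(T_L-2)^2 .\tag{4}$$

## 3 Main Results

Below, $Z_0$ is a sufficiently large absolute constant.

**Theorem 1 (sphere).**

(a) For all $B\ge3$ and $m\ge2$, $\ \mu_{\mathbb S}\asymp\min\{1,B/m\}$.

(b) If $Z\ge Z_0$, then every maximizing pair has order $k=0$, and
$$\mu_{\mathbb S}=\frac{4B}{m}\big(1+O(Z^{-1/25})\big).$$
The same formula holds for $\rho^{0,0}_{B-3,B-1}$.

**Theorem 2 (rotation group).**

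(a) If $Z\ge Z_0$, then
$$\mu_{\mathrm{SO}}\ge\frac{B}{4m}\,Q^*(Z/20)\gtrsim\frac Bm\sqrt{\log\log Z}.$$
This bound is reached or exceeded by a pair with $l_2=B-1$ and $l_1=k=n\ge B/2$.

(b) For all $B\ge3$ and $m\ge2$, $\ \mu_{\mathrm{SO}}\lesssim \frac Bm\log(2+X)$. If $M\ge B^{4/3}$, then $\mu_{\mathrm{SO}}\lesssim\frac Bm\big(1+Q^*(X)\big)$.

**Corollary 1.** Along any sequence of pairs $(B,m)$,
$$\frac{\mu_{\mathrm{SO}}}{\mu_{\mathbb S}}\to\infty\quad\Longleftrightarrow\quad \frac mB\to\infty\ \text{ and }\ \frac{m}{B^2}\to0 .$$
Moreover, if $M\ge B^{3/2}$ and $X\ge Z_0$, then
$$\sqrt{\log\log X}\ \lesssim\ Q^*(X/20)\ \lesssim\ \frac{\mu_{\mathrm{SO}}}{\mu_{\mathbb S}}\ \lesssim\ Q^*(X)\ \lesssim\ (\log X)^{2/3}.$$

Finding the growth of $\mu_{\mathrm{SO}}$ is therefore the same problem as finding the maximal order of $Q$, up to a constant factor in the argument.

The difference between the two spaces can be read from (3). On the sphere one factor is $u_L(0)$, which is spread over the whole range of $L$ and averages out the fluctuations of $T_L$. On the rotation group both factors can be $u_L(l_1)$, which is concentrated enough to detect a single large value of $Q$.

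**Theorem 3 (attainment on the sphere).** Let $B\ll m\ll B^{3/2}/\log B$, and let $\phi_1,\dots,\phi_m$ be independent and uniform on $[0,2\pi)$. With probability tending to one, the matrix of spherical harmonics sampled at $(\theta_p,\phi_p)$ satisfies $\mu(\mathbf A)=\mu_{\mathbb S}$. In particular,
$$\min_{\phi_1,\dots,\phi_m}\mu(\mathbf A)=(4+o(1))\,B/m .$$

**Remark 1.** For fixed $x$ and $Z\to\infty$, the pairs constructed for Theorem 2 have $\rho=\frac{B}{m}\big(|1+\frac2\pi Q(x)|+o(1)\big)$. They overtake the Legendre pair when $Q(x)>3\pi/2\approx4.71$. The largest value in Kuznetsov's tables of extreme values [5] is $4.6586$. The separation should thus not be expected to appear in experiments of practical size.

**Remark 2.** Theorem 3 has no analogue on $\mathrm{SO}(3)$ with one sample per elevation. Let $Z\ge Z_0$, and let $\mathbf a_l$, $B/2\le l<B$, be the normalized columns with $k=n=l$. Since $d_l^{l,l}=((1+x)/2)^l$, we have $|\mathbf a_l(p)|^2\gtrsim B/M$ on the last $\lfloor M/B\rfloor$ rows. Welch's argument on these rows gives
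$$B+B^2\mu(\mathbf A)^2\ \ge\ \Big\|\sum_l\mathbf a_l\mathbf a_l^*\Big\|_F^2\ \ge\ \sum_p\Big(\sum_l|\mathbf a_l(p)|^2\Big)^2\ \gtrsim\ BX .$$
Hence $\mu(\mathbf A)\gtrsim\sqrt{B/m}$, which exceeds $\mu_{\mathrm{SO}}$ when $m\gg B\log^2B$.

## 4 Finite Sums of Legendre Polynomials

For $0\le t\le M$ and $r\ge1$ define
$$\psi_r(t)=\int_0^t\arcsin\frac{s}{\pi rM}\,ds=\frac{t^2}{2\pi rM}+O\Big(\frac{t^4}{r^3M^3}\Big).\tag{5}$$

**Lemma 1.** Let $L\ge0$ be even with $t=L+\frac12\le M$. Then
$$T_L=1+\frac2\pi\sum_{r\ge1}\frac{\sin\psi_r(t)}r+O\Big(\frac1M+\frac{t^2}{M^2}\Big).\tag{6}$$
Consequently $|T_L|\lesssim\log(2+L^2/M)$, and
$$T_L=1+\frac2\pi\,Q\Big(\frac{L(L+1)}{2\pi M}\Big)+O\Big(\frac1M+\frac{L^4}{M^3}\Big).\tag{7}$$

On coarse grids the series in (6) can be shortened, and its remaining terms are almost orthogonal in $L$. A similar truncation of $Q$ appears in [5, eq. (13)].

**Lemma 2.** Let $M\ge2B$ and $X\ge2$. Put $R=\lceil X^{2/3}\rceil$, $h=BX^{-1/8}$ and $D(t)=\sum_{r\le R}e^{i\psi_r(t)}/r$. For even $L\in[h,2B-2]$ and $t=L+\frac12$,
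$$T_L=2+\frac2\pi\operatorname{Im}D(t)+O\big(X^{-1/12}+B/M\big).\tag{8}$$
For $r\ne s$, the following sums over the even $L$ in any subinterval of $[h,2B-2]$ satisfy
$$\Big|\sum e^{i\psi_r(t)}\Big|\lesssim\frac{rM}h,\qquad \Big|\sum e^{i(\psi_r(t)-\psi_s(t))}\Big|\lesssim\frac{rsM}{h|r-s|}.\tag{9}$$

We need the Hardy–Littlewood lower bound at every scale. The following form comes from their construction [3]; see also [5, 6].

**Proposition 1.** $Q^*(y)\gtrsim\sqrt{\log\log y}$ for all sufficiently large $y$.

The higher-order terms in (5) remove the rational relations between the frequencies $1/r$. The Legendre sums therefore oscillate more than (1) guarantees for $Q$.

**Theorem 4.** For all sufficiently large $m$ and each choice of sign, there is an even $L<m$ with
$$\pm\sum_{p=1}^mP_L(x_p)\ge\frac1{6\pi}\log\log m-O(1),\qquad L>0 .$$

## 5 Estimates for Wigner 3j Symbols

The first lemma says that the zero-order weights are spread out and vary slowly.

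**Lemma 3.** Let $1\le l_1\le l_2$ and $h\ge1$. The weights $w_L$ are supported on $\{L_-,L_-+2,\dots,L_+\}$. Their total mass outside $I=[L_-+h,L_+-h]$ is $O(\sqrt{h/l_1})$. Along the points of the support in $I$, their maximum and their total variation are $O(1/h)$.

Together with Lemma 2, this determines both averages in (4).

**Lemma 4.** Let $M\ge2B$, $X\ge2$ and $\eta=X^{-1/25}+B/M$. If $l_1+l_2$ is even and $BX^{-1/40}\le l_1\le l_2<B$, then
$$\sum_Lw_LT_L=2+O(\eta),\qquad \sum_Lw_L(T_L-2)^2\le\tfrac23+O(\eta).$$

At the highest order the weights are instead concentrated.

**Lemma 5.** Under the probability weights $u_L(k)^2$, the variable $\Lambda=L(L+1)$ has mean
$$\bar\Lambda=l_1(l_1+1)+l_2(l_2+1)-2k^2 .$$
For $k=l_1$, the mean is $(l_1+l_2)(l_2-l_1+1)$ and the variance is $2l_1\bar\Lambda$.

## 6 Conclusions and Future Works

Below the quadratic scale, the zero orders continue to govern the equal-order coherence on the sphere. On the rotation group they are overtaken by orders of size $B$.

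Three questions remain open. We have not found the exact growth of $\mu_{\mathrm{SO}}$; by Corollary 1 this would require closing the gap in (1). For $m<B^{4/3}$ our upper bound is only logarithmic in $B$, and we do not know whether $m\gg B$ already forces $\mu_{\mathrm{SO}}\to0$. Finally, Theorem 3 does not cover $m\gtrsim B^{3/2}/\log B$.

## 7 Proofs of Main Theorems

### 7.1 Proof of Theorem 1

*Upper bound.* Assume $M\ge2B$. If $l_1+l_2$ is odd, then $u_L(0)T_L=0$ for every $L$, so $\Gamma^{k,0}_{l_1,l_2}=0$. We claim that for all $l_1\le l_2<B$,
$$|\Gamma_{l_1,l_2}^{k,0}|\lesssim\big(B/(l_1+1)\big)^{1/4}.\tag{10}$$
If $X<2$, Lemma 1 gives $|\Gamma|\lesssim1$. If $X\ge2$ and $l_1\ge BX^{-1/40}$, then (4) and Lemma 4 give $|\Gamma|\lesssim1$. In the remaining case $l_1+1\le2BX^{-1/40}$, and Lemma 1 gives $|\Gamma|\lesssim\log(2+X)\lesssim X^{1/160}$. This proves (10).

By (3) and (10),
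$$G_{l,l}^{k,0}=\frac M{2l+1}\big(1+O(B/M)\big).\tag{11}$$
Hence, if $M\ge C_0B$ for a suitable constant $C_0$ and $l_1<l_2$,
$$\rho_{l_1,l_2}^{k,0}=\frac{\sqrt{(2l_1+1)(2l_2+1)}}M\,|\Gamma_{l_1,l_2}^{k,0}|\,\big(1+O(B/M)\big)\lesssim\frac BM\Big(\frac{l_1+1}B\Big)^{1/4}.\tag{12}$$
Since $\rho\le1$ always, the upper bound in (a) follows.

*Part (b).* Let $Z\ge Z_0$, so that $\eta\lesssim Z^{-1/25}$. By (12), the pairs with $l_1<BX^{-1/40}$ have $\rho\lesssim X^{-1/160}B/M$. For the other pairs with $l_1+l_2$ even, (4) and Lemma 4 give
$$\Gamma^{0,0}_{l_1,l_2}=2+O(\eta),\qquad |\Gamma^{k,0}_{l_1,l_2}|\le1\quad(k\ne0).$$
By (12), these pairs have $\rho\le(4+O(\eta))B/M$ if $k=0$ and $\rho\le(2+O(\eta))B/M$ if $k\ne0$. The pair $(B-3,B-1)$ of order zero has $\rho=(4+O(\eta))B/M$. This proves (b).

*Lower bound in (a).* By (b) we may assume $Z<Z_0$. If $m$ is bounded, use $T_2=1+1/M$, which gives $\rho_{0,2}^{0,0}\ge1/m$. So let $m$ be large, and note that $\mu_{\mathbb S}$ is nondecreasing in $B$.

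If $M/B<Z_0$, apply (b) with bandwidth $\lfloor M/Z_0\rfloor\le B$. This gives $\mu_{\mathbb S}\gtrsim1$.

If $X<Z_0$, put $B'=\min\{B,\lfloor c\sqrt M\rfloor\}$. Then $B'\ge3$ and $B'\gtrsim B$. For small $c$, (7) gives $T_L\ge\frac12$ for all even $L\le2B'$. By (4), and by (12) with bandwidth $B'$, we obtain $\rho^{0,0}_{B'-3,B'-1}\gtrsim B/M$. ∎

### 7.2 Proof of Theorem 2 and Corollary 1

*Part (a).* Take $l_2=B-1$ and $l_1=k=n=l=B-1-j$, where $1\le j\le\lfloor B/2\rfloor-1$. By Lemma 5,
$$y_j:=\frac{\bar\Lambda}{2\pi M}=\frac{(2B-2-j)(j+1)}{2\pi M}.$$
The first value $y_1$ and all increments are $O(B/M)$, and the last value exceeds $X/20$. Given $x\in[0,Z/20]$, we can therefore choose $j$ with $y_j=x+O(B/M)$. In particular $\bar\Lambda\lesssim MZ$.

Let $\mathbb E$ denote the average with weights $u_L(l)^2$. Lemma 5, together with $Z\le M/B$ and $Z^2\le B$, gives
$$\frac{\mathbb E|\Lambda-\bar\Lambda|}{M}\le\frac{\sqrt{2l\bar\Lambda}}M\lesssim\sqrt{\frac{(1+x)B}M}\lesssim1,\qquad \frac{\mathbb E\Lambda^2}{M^3}\lesssim\frac{Z^2}M\le\frac BM .$$
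Insert (7) into (3). Using (2) and the Lipschitz bound for $Q$, we get
$$\Gamma_{l,B-1}^{l,l}=\frac12+\frac{Q(x)}\pi+O\Big(\sqrt{\frac{(1+x)B}M}\Big).\tag{13}$$

Next consider the norms. For $l'\in\{l,B-1\}$, apply Lemma 5 to the degrees $(l',l')$ and the order $l$. The mean of $\Lambda$ is then $2l'(l'+1)-2l^2\le2\bar\Lambda\lesssim MZ$. Lemma 1 and Jensen's inequality give $|\Gamma_{l',l'}^{l,l}|\lesssim\log Z$, so
$$G_{l',l'}^{l,l}=\frac M{2l'+1}\Big(1+O\Big(\frac{\log Z}Z\Big)\Big).$$

Choose $x$ with $|Q(x)|=Q^*(Z/20)$. Since $l\ge B/2$,
$$\rho_{l,B-1}^{l,l}\ge\frac BM\Big(\frac{Q^*(Z/20)}\pi-O(1)\Big)\Big(1-O\Big(\frac{\log Z}Z\Big)\Big).$$
Proposition 1 and $\pi<4$ complete the proof of (a). If instead $x$ is fixed and $Z\to\infty$, then $j\lesssim(1+x)B/X=o(B)$, and (13) gives the formula in Remark 1.

*Part (b).* If $M<2B$, the bounds follow from $\rho\le1$. Otherwise put $\Theta=\max_{L\le2B-2}|T_L|$. If $M\ge4B\Theta$, then (3) gives $G_{l,l}^{k,n}\ge M/(4B)$, and so
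$$\mu_{\mathrm{SO}}\le4B\Theta/M .$$
If $M<4B\Theta$, this inequality is trivial. Lemma 1 gives $\Theta\lesssim\log(2+X)$. When $M\ge B^{4/3}$, the error in (7) is $O(1)$ and the argument of $Q$ is at most $X$. Thus $\Theta\lesssim1+Q^*(X)$. ∎

*The corollary.* If $Z\to\infty$, the ratio diverges by Theorems 1 and 2(a). Otherwise $M/B$ or $X$ is bounded along a subsequence. In the first case $\mu_{\mathbb S}\gtrsim1\ge\mu_{\mathrm{SO}}$. In the second case $\mu_{\mathrm{SO}}\lesssim\min\{1,B/m\}\lesssim\mu_{\mathbb S}$. For $M\ge B^{3/2}$ we have $Z=X$, and the chain of inequalities follows from the two theorems and (1). ∎

### 7.3 Proof of Theorem 3

We use two published estimates for $l\ge1$: Sogge's bound [9] and the weighted bound of [10, Theorem 1],
$$\|Y_l^k\|_{L^4}\lesssim l^{1/8},\qquad |\sin^2\theta\cos\theta|^{1/6}\,|Y_l^k|\lesssim l^{1/6}.\tag{14}$$

Put $e_l^k=\sqrt{2l+1}\,d_l^{k,0}$. By (11), $\sum_pe_l^k(x_p)^2=(1+o(1))M$ uniformly in $l$ and $k$. For $k\ne k'$, let $f=e_l^ke_{l'}^{k'}$ and $V=\sum_pf(x_p)^2$. We show that $V=o(B^2/\log B)$ uniformly.

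The function $f$ vanishes at $\pm1$, because one of the orders is nonzero. Let $J=\lceil X\rceil$. By (14), the points with $1-|x_p|=2j/M$ and $1\le j\le J$ contribute at most a constant times
$$\sum_{j\le J}B^{2/3}(M/j)^{2/3}\lesssim B^2X^{-1/3}.$$

Every other interior point is the centre of a cell $U$ of length $2/M$ on which $\sqrt{1-x^2}\ge B/M$. On that cell,
$$f(x_p)^2\le\frac M2\int_Uf^2+2\int_U|ff'| .$$
These points therefore contribute at most a constant times
$$M\|f\|_2^2+\frac MB\,\|f\|_2\,\big\|\sqrt{1-x^2}\,f'\big\|_2 .$$
The product $Y_l^kY_{l'}^{k'}$ is a spherical polynomial of degree less than $2B$. The $L^2$ norm of its gradient is thus at most $2B$ times its own norm, which gives $\|\sqrt{1-x^2}f'\|_2\le2B\|f\|_2$. Sogge's bound gives $\|f\|_2^2\lesssim\sqrt B$. Since $X\ge\sqrt B$ eventually,
$$V\lesssim B^2X^{-1/3}+M\sqrt B=o(B^2/\log B).$$

Hoeffding's inequality, applied to the real and imaginary parts, yields
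$$\mathbb P\Big(\Big|\sum_pf(x_p)e^{i(k-k')\phi_p}\Big|>3B\Big)\le4e^{-9B^2/(4V)}=o(B^{-4}).$$
There are at most $B^4$ pairs. With probability tending to one, all pairs of distinct orders therefore have normalized inner product at most $(3+o(1))B/m$. This is less than $\mu_{\mathbb S}$ by Theorem 1(b). ∎

## 8 Proofs of Lemmas, Proposition 1 and Theorem 4

We use the Kusmin–Landau inequality [11, Theorem 2.1] in the following form. If $\Phi'$ is monotone and $\varepsilon\le|\Phi'|\le1$ on an interval, then the sum of $e^{i\Phi(L)}$ over the even $L$ in that interval is $O(1/\varepsilon)$.

Comparing a sum with an integral through the total variation of the summand also gives, for integers $R\ge1$,
$$\sum_{r>R}\frac{\sin(x/r)}r=\int_0^{x/R}\frac{\sin v}v\,dv+O\Big(\frac1R+\frac x{R^2}\Big).\tag{15}$$

### 8.1 Proofs for Section 4

**Proof of Lemma 1.** For even $L$, the $2$-periodic extension of $P_L$ is continuous and piecewise smooth. We have $\int_{-1}^1P_Le^{i\lambda x}dx=2i^Lj_L(\lambda)$, where $j_L$ is the spherical Bessel function. Summing the Fourier series over $x_1,\dots,x_M$ and adding $P_L(1)=1$ gives
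$$T_L=1+2M\sum_{r\ge1}(-1)^{rM+L/2}j_L(\pi rM).\tag{16}$$

The function $v(\lambda)=\lambda j_L(\lambda)$ solves $v''+\big(q+\frac1{4\lambda^2}\big)v=0$ with $q=1-t^2/\lambda^2$. It equals $\sin(\lambda-L\pi/2)+o(1)$ at infinity. For $\lambda\ge2t$,
$$\int_\lambda^\infty\Big(\big|q^{-1/4}(q^{-1/4})''\big|+\frac{q^{-1/2}}{4s^2}\Big)ds\lesssim\frac1\lambda .$$
The Liouville–Green theorem [12, Ch. 6, Theorem 2.2] therefore gives, uniformly for $\lambda\ge2t$,
$$\lambda j_L(\lambda)=q^{-1/4}\Big[\sin\Big(\lambda-\frac{L\pi}2+\int_0^t\arcsin\frac s\lambda\,ds\Big)+O\Big(\frac1\lambda\Big)\Big].$$
Here the phase has $\lambda$-derivative $\sqrt q$, as required.

At $\lambda=\pi rM$ the signs in (16) cancel. The $r$-th term becomes $\frac2{\pi r}\big[\sin\psi_r(t)+O(t^2/\lambda^2+1/\lambda)\big]$, which proves (6).

The logarithmic bound follows from $|\sin\psi_r(t)|\lesssim\min\{1,t^2/(rM)\}$. For (7), use (5), the identity $t^2=L(L+1)+\frac14$, the Lipschitz bound for $Q$, and $t^2/M^2\le1/M+t^4/M^3$. ∎

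**Proof of Lemma 2.** Put $x=t^2/(2\pi M)$, so that $X^{3/4}\lesssim x\le X$. By (5), replacing $\psi_r(t)$ by $x/r$ for $r>R$ changes (6) by $O(B^4/(M^3R^3))=O(1/M)$. By (15), the resulting tail equals
$$\frac\pi2+O\Big(\frac Rx+\frac1R+\frac x{R^2}\Big)=\frac\pi2+O(X^{-1/12}).$$
This proves (8).

The second derivative $\psi_r''(t)=((\pi rM)^2-t^2)^{-1/2}$ is positive and decreasing in $r$. Hence $\psi_r'$ and $\psi_r'-\psi_s'$ are monotone. Their moduli are at most $1$. For $t\ge h$ they are at least $h/(\pi rM)$ and $h|r-s|/(\pi rsM)$, respectively. Kusmin–Landau gives (9). ∎

**Proof of Proposition 1.** Let $K\le4^z$ be the product of the primes $p\le z$ with $p\equiv1\pmod4$. We average $Q$ over the points $\xi_j=2\pi jK+\pi K/2\le8K^2$, $1\le j\le K$.

By (15), the terms with $r>K$ contribute $O(1)$. If $r\mid K$, then $K/r\equiv1\pmod 4$ and $\sin(\xi_j/r)=1$. If $r\le K$ and $r\nmid K$, summing a geometric series shows that the average of $\sin(\xi_j/r)$ has modulus at most $r/(2K)$. These terms also contribute $O(1)$ in total.

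The average of $Q(\xi_j)$ is therefore $\prod_{p\mid K}(1+1/p)+O(1)$. This is $\gtrsim\sqrt{\log z}$ by Mertens' theorem for arithmetic progressions. Choose $z$ with $8\cdot16^z=y$. ∎

**Proof of Theorem 4.** We use a Riesz product. Put $K=\lfloor(\log M)^{1/6}\rfloor$ and $B=\lceil Me^{-K^4}\rceil$. For large $M$ we have $M\ge2B$, $X\ge\sqrt M$ and $4^K\le R$. Let $\mathbb E$ be the average over even $L\in[B,2B-2]$, with $t=L+\frac12$.

Consider a nonzero integer combination $\Phi=\sum_r c_r\psi_r$ with $\sum|c_r|\le K+1$. Suppose that it involves only indices $r\le K$ and at most one further index $s\le4^K$. With $v=t/(\pi M)\asymp e^{-K^4}$,
$$\Phi'(t)=\sum_{j\ge0}\gamma_jb_jv^{2j+1},\qquad b_j=\sum_rc_rr^{-2j-1},$$
where $\gamma_j\in[4^{-j}/(2j+1),1]$ are the Taylor coefficients of $\arcsin$.

At most $K+1$ of the $c_r$ are nonzero. By the Vandermonde determinant, $b_0,\dots,b_K$ cannot all vanish. The first nonzero $b_j$ is rational with denominator at most $(K!\,4^K)^{2K+1}$, so $|\gamma_jb_j|\ge e^{-K^3}$ for large $K$. All the $b_j$ have modulus at most $K+1$. The first nonzero term therefore dominates the series for $\Phi'$ and for $\Phi''$. Thus $\Phi'$ is monotone and $e^{-3K^5}\le|\Phi'|\le1$. Kusmin–Landau gives
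$$|\mathbb E\,e^{i\Phi}|\lesssim e^{3K^5}/B\lesssim M^{-1/2}.$$

Expand $\Pi=\prod_{r\le K}(1\pm\sin\psi_r)\in[0,2^K]$ into $3^K$ exponentials. Up to errors $O(3^KM^{-1/2})$, we obtain
$$\mathbb E\,\Pi=1,\qquad \mathbb E(\Pi\sin\psi_s)=\pm\tfrac12\quad(s\le K),\qquad \mathbb E(\Pi\sin\psi_s)=0\quad(K<s\le4^K).$$

Let $D_1$ be the part of $D$ with $r>4^K$. By (9),
$$\mathbb E|D_1|^2\lesssim4^{-K}+X^{-7/8}R\log R\lesssim4^{-K}.$$
Hence $\mathbb E(\Pi|D_1|)\lesssim1$, and (8) yields $\mathbb E(\Pi\,T_L)=\pm\frac1\pi\log K+O(1)$. Since $\Pi\ge0$, some $L$ in the range satisfies $\pm T_L\ge\frac1\pi\log K-O(1)$. ∎

### 8.2 Proofs for Section 5

**Proof of Lemma 3.** Let $a_j=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}$. Adams' formula [13] gives the stated support, on which
$$w_L=\frac{2L+1}{L_++L+1}\cdot\frac{a_{(L+L_-)/2}\;a_{(L-L_-)/2}\;a_{(L_+-L)/2}}{a_{(L_++L)/2}}\lesssim\frac1{\sqrt{(L-L_-+1)(L_+-L+1)}}.$$
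Since $L_+-L_-=2l_1$, this proves the bounds for the outer mass and for the maximum on $I$.

From $a_{j+1}/a_j=1-1/(2j+2)$ we get $w_{L+2}/w_L=1+O(1/h)$ on $I$. The total variation there is thus $O(h^{-1}\sum_Lw_L)=O(1/h)$. ∎

**Proof of Lemma 4.** Apply Lemma 3 with $h=BX^{-1/8}$, which is at least $1$ because $X\le B/2$. The mass outside $I$ is $O(X^{-1/20})$. By Lemma 1, this part contributes $O(X^{-1/20}\log^2(2+X))=O(\eta)$ to both $\sum w_L(T_L-2)$ and $\sum w_L(T_L-2)^2$.

On $I$, use partial summation with (9) and Lemma 3. Since $M/h^2=X^{-3/4}$,
$$\Big|\sum_{L\in I}w_LD(t)\Big|\lesssim RX^{-3/4}\lesssim X^{-1/12},$$
$$\sum_{L\in I}w_L|D(t)|^2\le\sum_{r\ge1}\frac1{r^2}+O\Big(X^{-3/4}\sum_{r\ne s\le R}\frac1{|r-s|}\Big)=\frac{\pi^2}6+O(\eta).$$
Both claims now follow from (8), the second by Minkowski's inequality and $\frac4{\pi^2}\cdot\frac{\pi^2}6=\frac23$. ∎

**Proof of Lemma 5.** The weights $u_L(k)^2$ give the spectral distribution of the total angular momentum operator
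$$\mathbf J^2=\mathbf J_1^2+\mathbf J_2^2+2J_{1z}J_{2z}+J_{1+}J_{2-}+J_{1-}J_{2+}$$
in the state $\mathbf v=|l_1,k\rangle\otimes|l_2,-k\rangle$. The first three terms act on $\mathbf v$ as the scalar $\bar\Lambda$. The last two map it to vectors orthogonal to $\mathbf v$. This gives the mean.

For $k=l_1$ we have $J_{1+}\mathbf v=0$. The variance is then
$$\|J_{1-}J_{2+}\mathbf v\|^2=2l_1\big(l_2(l_2+1)-l_1(l_1-1)\big)=2l_1\bar\Lambda .\qquad∎$$
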